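# Core-Set Selection Beyond 2-OPT: The Price of Solving Each Round Better

Claude

*Autonomous unpublished manuscript*

## Abstract

The core-set method of Sener and Savarese acquires labels in rounds, choosing each batch to minimize the covering radius of the pool. A greedy algorithm solves each round within a factor of 2, and an exact solver is recommended when it is affordable. Greedy also has a guarantee across rounds: if the pool splits into $k$ clusters of diameter $D$, then $k$ labels give radius at most $D$. We study how far the per-round factor can be improved before this guarantee is lost. All results concern the worst case over fixed Euclidean features, with unlimited computation.

We first construct well-separated distributions on which the exact solver learns almost nothing for any prescribed number of rounds, while greedy succeeds. If the final round is known, the per-round factor can be lowered to $\sqrt3$ while keeping the greedy guarantee at that round, and no further. Below $\sqrt3$ we determine the exact loss. If the guarantee is required after every round, the factor $1.999$ is impossible with equal batches, and every factor below 2 is impossible with unequal ones. Finally, solving every round within $1+\varepsilon$ delays the guarantee by $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ full batches in the worst case, with matching upper and lower bounds.

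## 1 Introduction

Deep networks are costly to retrain, so their labels are bought in batches. Sener and Savarese (2018) bound the loss on the unlabelled pool through the covering radius of the labelled set, and therefore treat each batch as a k-Center problem. They offer two solvers. k-Center-Greedy repeatedly labels the farthest point and is within a factor of 2 of the best batch ("2-OPT"). A mixed integer program finds the best batch, optionally ignoring a few outliers. It gains a little accuracy in their experiments, and they advise using it whenever the size of the dataset permits.

Their analysis treats one round, whereas the method is run for many. This leaves a basic question: *how much better than 2-OPT can each round be solved without harming the labelled set that the rounds build together?*

The tension comes from points that we call *helpers*. A helper lies near a labelled point, but is a little closer to several distant clusters. Labelling it lowers the radius at once, whereas labelling one distant cluster leaves the radius where the others hold it. An accurate solver must therefore buy the helper, although the helper reveals no new cluster. Greedy never makes this purchase.

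We measure this effect in four ways. The exact solver can buy helpers indefinitely (Theorem 1). With a known budget, $\sqrt3$ is the best per-round factor that keeps the greedy guarantee (Theorem 2). If the guarantee must hold along the whole learning curve, almost no improvement on 2 is possible (Theorem 3). If we instead pay in labels, we find the price to leading order (Theorem 4). The lower bounds apply to every sequence of batches, so tie-breaking, randomization and looking ahead do not avoid them.

## 2 Related Work

Our setting differs from earlier work in that $i)$ each batch is compared with the best batch *given the labels already bought*, $ii)$ this comparison is traded against a guarantee for the whole run, and $iii)$ we also count the extra labels needed to recover. We know of no earlier bound on this trade-off.

**Core-Set Active Learning.** Later work replaces the covering radius by other objectives, such as the Wasserstein distance (Mahmood et al., 2022) or the covered probability mass (Yehuda et al., 2022). Equilbey (2026) makes the hypotheses of the original loss bound explicit and studies when it is informative. Chilamkur and Hochbaum (2026) discuss experiments in which greedy selection outperforms exact k-Center. We keep the original objective and show that the exact solver can lose on that objective itself.

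**Incremental k-Center.** The greedy algorithm and its analysis are due to Gonzalez (1985). Improving the factor 2 in general metrics is NP-hard (Hsu and Nemhauser, 1979). Closest to our work, Kozma (2026) shows that even with unlimited computation, no ordering of centers beats the factor 2 against the hindsight optimum for all budgets at once. Theorem 3 shares with his construction the idea of playing several budgets against each other. His result limits the guarantee for the whole run. It leaves open whether that guarantee can be kept while each round is solved better.

**Myopic Facility Location.** A single round is known as the conditional p-center problem (Chen and Chen, 2010). It is folklore that adding the best single facility at each step can be a poor strategy. See Chrobak et al. (2005) for k-Median, and Hershkowitz and Kehne (2018) for myopic removal in k-Center. Those results analyze particular rules, while our lower bounds cover every rule of a given accuracy. Nagarajan et al. (2013) use the fact that a Euclidean unit ball contains no three points at pairwise distances above $\sqrt3$. Lemma 2 is a quantitative form of this fact.

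## 3 Problem Definition

The pool is a finite set $X$ in a Euclidean space, with a nonempty initial labelled set $\mathbf s^0\subseteq X$. Distances do not change between rounds. This matches the analysis of Sener and Savarese, though their experiments retrain the features. Write $\Delta(x,S)=\min_{y\in S}\|x-y\|$, and let $\delta(S)=\max_{x\in X}\Delta(x,S)$ be the covering radius.

A *run* with batch size $b$ is a chain $\mathbf s^0=S_0\subseteq S_1\subseteq\cdots\subseteq X$ with $|S_t\setminus S_{t-1}|\le b$. The achieved radius and the best available radius in round $t$ are

$$\delta_t=\delta(S_t),\qquad r_t=\min_{B\subseteq X,\ |B|\le b}\delta(S_{t-1}\cup B).$$

Both are nonincreasing in $t$. Round $t$ is **$\rho$-OPT** if $\delta_t\le\rho r_t$, and *exact* if it is 1-OPT.

To judge a whole run, let $D_k$ be the least $D$ such that $X$ can be partitioned into sets of diameter at most $D$, at most $k$ of which contain no point of $\mathbf s^0$. If $OPT_k$ is the least radius attainable by adding $k$ points to $\mathbf s^0$, then $OPT_k\le D_k\le 2\,OPT_k$. The following lemma is the argument of Gonzalez (1985).

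**Lemma 1.** *If $k+1$ points of $X$ are at distance at least $\theta$ from each other and from $\mathbf s^0$, then $D_k\ge\theta$. In particular, k-Center-Greedy has radius at most $D_k$ after $k$ queries.*

Thus greedy is 2-OPT in each round, and it also satisfies

$$\delta_t\le D_{tb}.\tag{1}$$

We call (1) the *greedy guarantee* at round $t$. A run that violates it has a strictly larger radius than greedy with the same budget.

## 4 Method

### 4.1 The Exact Solver Can Stop Learning

We begin in the statistical setting of the original paper. The pool consists of $n$ i.i.d. points, with repetitions allowed, and $\mathbf s^0$ consists of $m$ of them chosen uniformly. The *robust* exact solver minimizes the least radius that leaves at most $\Xi$ pool points uncovered. Sener and Savarese use $\Xi/n\approx10^{-4}$.

Call a distribution *$(F,\gamma,\eta)$-clustered* if its support is the union of sets $K_0,\dots,K_F$ of diameter at most $\eta$ and mutual distance at least 1, where $K_0$ has mass $\gamma$ and the others have equal mass.

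**Theorem 1.** *Let $b,m\ge1$ and $F\ge32b(m+b)$ be integers, and let $\gamma,\eta\in(0,\frac14]$.*

*(a) There is one $(F,\gamma,\eta)$-clustered distribution on $\mathbb R^{F+1}$ with the following property. For every fixed $T$, with probability at least $1-m\gamma-o(1)$ as $n\to\infty$, every exact run makes all queries of its first $T$ rounds in $K_0$.*

*(b) Suppose $\Xi/n\to\xi\in(0,\frac14]$. For every $T$ there is an $(F,\gamma,\eta)$-clustered distribution, in a dimension depending on $T$, on which the same holds for the robust exact solver.*

To see the effect on learning, give each cluster one of $C$ classes, independently and uniformly. The labels are noiseless, and the regression functions are 1-Lipschitz on the support. After $F+1$ queries, greedy has radius at most $\eta$, and the nearest neighbor rule classifies the whole pool correctly.

On the event in the theorem, the exact solver sees labels from at most $m$ of $K_1,\dots,K_F$. Any learner that uses its queries, even a semi-supervised one, then has error at least $(1-\gamma)(1-m/F)(1-1/C)$ on average over the class assignment. This is close to random guessing, and $T$ can be arbitrarily large compared with $F$.

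Outliers play no role in the rest of the paper. All proofs are in the appendix.

### 4.2 Selection with a Known Budget

The remedy is to discard centers that lie too near a labelled point. For $1\le\rho\le2$, define

$$h(\rho)=\frac{\sqrt3}{2}\,\rho-\sqrt{1-\frac{\rho^2}{4}}.$$

This function is continuous and increasing, with $h(1)=0$, $h(\sqrt3)=1$ and $h(2)=\sqrt3$. Since $h'>1$ on $[1,2)$, we have $h(\rho)\ge\rho-1$.

**Lemma 2.** *Let $1<\rho<2$ and $r>0$. If $z,z'$ are within $r$ of $p$, and $o,z,z'$ are pairwise more than $\rho r$ apart, then $\|o-p\|>h(\rho)r$.*

Informally, if a center $p$ is close to a labelled point $o$, then any point that still needs $p$ can take its place. This suggests post-processing the output of the exact solver.

> **Algorithm 1: k-Center-Spread$(\rho)$**
>
> **Input:** labelled set $S$, budget $b$, factor $\rho\in(1,\sqrt3]$.
>
> 1. Compute an optimal batch $B$ and its radius $r$.
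> 2. For each $p\in B$ in turn:
>    - if $\Delta(p,S)\ge h(\rho)r$, add $p$ to $S$;
>    - otherwise, if some $z\in X$ has $\|z-p\|\le r$ and $\Delta(z,S)>\rho r$, add one such $z$ to $S$.
> 3. Spend the rest of the budget with k-Center-Greedy.

**Theorem 2.** *(a) Let $1<\rho\le\sqrt3$. Every round of k-Center-Spread$(\rho)$ is $\rho$-OPT. If it is used in rounds $1,\dots,T-1$ and round $T$ is solved exactly, then*

$$\delta_T\le D_{Tb}/h(\rho).$$

*(b) Let $1\le\rho<\sqrt3$ and $0<\beta<1/h(\rho)$, where $1/h(1)=\infty$. For every $b$ there is a pool in the plane on which every run with a $\rho$-OPT first round has $\delta_2>\beta D_{2b}$.*

Hence $\sqrt3$ is exactly the best per-round factor compatible with (1) at a known final round. Below $\sqrt3$, the worst-case loss is exactly $1/h(\rho)$, which is asymptotic to $\sqrt3/(2\varepsilon)$ for $\rho=1+\varepsilon$. Since $h(1.4)<1/2$, a 1.4-OPT solver cannot even keep the weaker guarantee $\delta_T\le2\,OPT_{Tb}$.

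### 4.3 Selection for the Whole Learning Curve

Theorem 2 treats the last round specially. In practice a model is evaluated after each round and labelling may stop at any of them, so we would like (1) for every $t$. This removes almost all the room between $\sqrt3$ and 2.

**Theorem 3.** *(a) For $b=129$ there is a Euclidean pool on which every run with a $1.999$-OPT first round has $\delta_t>D_{tb}$ for some $t\in\{2,3,7\}$.*

*(b) Suppose instead that four rounds have batch sizes $41,1,21,119$. For every $\rho<2$ there is a Euclidean pool on which every run with a $\rho$-OPT first round has radius above $D_k$ at some cumulative budget $k\in\{42,63,182\}$.*

The construction has three kinds of helpers, at distances slightly below $\sqrt3$, $\sqrt2$ and $1$ from labelled points. Beating 2-OPT requires buying a helper. A label spent on one kind can be compensated only by buying a later kind, and nothing compensates for the last. In part (b), the three kinds serve $2$, $3$ and $7$ clusters at a time. They all fit into one optimal batch with fewer labels than clusters, because $\frac12+\frac13+\frac17<1$.

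The theorem concerns keeping (1) exactly, and the violation it forces is small. Running k-Center-Spread$(\sqrt3)$ in all rounds still gives $\delta_t\le\sqrt3\,D_{tb}$ for every $t$, by (2) in Appendix C.

### 4.4 Paying in Labels

An accurate solver might recover the greedy guarantee by running longer. Let $W(\rho)$ be the least integer $w\ge0$ such that every Euclidean pool, initial set and batch size admit a run that is $\rho$-OPT in all rounds and has $\delta_{t+w}\le D_{tb}$ for all $t\ge1$.

**Theorem 4.** *As $\varepsilon\to0$,*

$$W(1+\varepsilon)=\frac{\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))}{\varepsilon}.$$

*The lower bound holds for every $b$, in dimension $\lceil\ln(1/\varepsilon)\rceil+1$, and for a single $t$ known in advance.*

The upper bound comes from a simple rule that needs no knowledge of the budget. Use greedy unless the exact solver can shrink the current radius by a factor greater than $1+\varepsilon$. In that case, use k-Center-Spread$(1+\varepsilon/\ln(1/\varepsilon))$.

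## 5 Conclusion

The factor 2 of greedy core-set selection is more than a concession to running time. In the worst case over fixed Euclidean features, improving it conflicts with the guarantee that makes greedy reliable over many rounds. We found the exact trade-off for a known budget and the leading-order cost in labels. For a guarantee after every round with equal batches, factors strictly between $1.999$ and $2$ remain undecided. We make no claim about how often helpers arise in learned features.

## A Proofs for Lemmas 1 and 2

**Lemma 1.** In a partition with diameters below $\theta$, the $k+1$ points lie in distinct parts, none of which meets $\mathbf s^0$. Hence $D_k\ge\theta$. If greedy has radius $\theta$ after $k$ queries, each query was at distance at least $\theta$ from all points labelled before it. These queries and a farthest remaining point form the required $k+1$ points. ∎

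**Lemma 2.** Scale so that $r=1$. Let $c$ be the midpoint of $z,z'$, and let $a=\|z-z'\|/2\in(\rho/2,1]$. The parallelogram law gives $\|o-c\|^2>\rho^2-a^2$ and $\|p-c\|^2\le1-a^2$. Therefore

$$\|o-p\|>\sqrt{\rho^2-a^2}-\sqrt{1-a^2}=\frac{\rho^2-1}{\sqrt{\rho^2-a^2}+\sqrt{1-a^2}}.$$

The right side increases with $a$ and equals $h(\rho)$ at $a=\rho/2$. ∎

## B Proof for Theorem 1

With probability at least $1-m\gamma$, the set $\mathbf s^0$ misses $K_0$. We assume this throughout. Let $e_1,\dots,e_F$ be orthonormal.

**Part (a).** Put $y_1=0$, $y_2=-1$ and $y_t=\frac34\cdot3^{3-t}$ for $t\ge3$. Define

$$Y=\{5j+y_t:\ j\in[b],\ t\ge1\},\qquad \kappa=\frac{\eta}{5b},$$

$$K_0=\{0\}\times\kappa Y,\qquad K_i=\{e_i\}\times\kappa Y.$$

Give every point positive mass, with the required cluster totals. With probability $1-o(1)$, the pool contains all points with index $t\le T+2$ in all clusters.

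We show by induction that round $t\le T$ must choose $H_t=\{(0,\kappa(5j+y_t)):j\in[b]\}$. Every $y_u$ with $u>t$ is within $|y_{t+1}|$ of $y_1$. So choosing $H_t$ gives radius at most $\sqrt{1+\kappa^2y_{t+1}^2}<\sqrt2$.

Consider any optimal batch. Since $F>m+b$, some $K_i$ with $i\ge1$ still has no label after it. This cluster is at distance at least $\sqrt2$ from all others except $K_0$. Hence the points of $Y$ labelled in $K_0$ must come within $|y_{t+1}|$ of every $5j+y_u$ with $u\le T+2$.

- For $t=1$, each $j$ needs its own query, so it gets exactly one. This query is within 1 of both $5j-1$ and $5j+\frac34$, so it is $5j$.
- For $t\ge2$, the point $5j+y_t$ is farther than $|y_{t+1}|$ from every other point of $Y$, so it must itself be queried.

In both cases the batch is $H_t$.

**Part (b).** Let $\Omega=[2b]^T$. For $\omega\in\Omega$, let $\nu(\omega,t)$ be the least $u>t$ with $\omega_u\le b$, or $T+1$ if there is none. For $q=(t,j)\in[T]\times[b]$, set

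$$g(q,\omega)=\begin{cases}\nu(\omega,t)&\text{if }\omega_t=j,\\ \nu(\omega,0)&\text{otherwise.}\end{cases}$$

Add a symbol $*$ with $g(q,*)=0$. Take further orthonormal vectors $f_0,(f_q)$, orthogonal to all $e_i$, and put $a=\eta/2$. For small enough $\kappa>0$, we can choose numbers $c_\omega$ so that

$$y_\omega=\kappa\sum_q g(q,\omega)f_q+c_\omega f_0$$

has norm $a$ for every $\omega\in\Omega\cup\{*\}$. Let $K_0$ consist of the helpers $af_q$, and let $K_i$ consist of the points $e_i+y_\omega$. Then

$$\|af_q-(e_i+y_\omega)\|=R_{g(q,\omega)},\qquad R_g=\sqrt{1+2a^2-2a\kappa g}<\sqrt2,$$

and $R_g$ strictly decreases in $g$.

Spread mass $\gamma$ evenly on the helpers. Spread mass $\xi'=\max\{0,\xi-\frac1{32b}\}<\xi$ evenly on the points $e_i+y_*$. Spread the rest, which is at least $\frac12$, evenly on the remaining points. The support is finite, so by the law of large numbers the following holds with probability $1-o(1)$. All helpers appear in the pool, every subset of the support with mass below $\xi$ holds at most $\Xi$ pool points, and every subset with mass above $\xi$ holds more than $\Xi$.

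Let $H_t=\{af_{(t,j)}:j\in[b]\}$, and suppose the earlier rounds chose $H_1,\dots,H_{t-1}$. If round $t$ chooses $H_t$, then every $\omega\in\Omega$ has a labelled helper with $g=\nu(\omega,t)\ge t+1$. Indeed, use $(u,\omega_u)$ for the last $u\le t$ with $\omega_u\le b$, or any labelled helper if there is no such $u$. Only mass at most $\xi'$ is then farther than $R_{t+1}$, so the robust radius is at most $R_{t+1}$.

Now suppose the batch omits some $(t,j)$. Consider those $\omega$ with $\omega_t=j$, and with $\omega_u\ne j'$ for every helper $(u,j')$ in the batch that has $u>t$. By a union bound, they form a fraction at least $\frac1{2b}(1-\frac b{2b})=\frac1{4b}$ of $\Omega$. For each of them, every labelled helper has $g\le t$.

In a cluster without labels, these points and the point indexed by $*$ are all farther than $R_{t+1}$ from the labelled set. At most $m+b$ of $K_1,\dots,K_F$ have labels, so the uncovered mass is at least

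$$\xi'+\frac1{8b}-\frac{m+b}{F}\ \ge\ \xi+\frac1{16b}.$$

Such a batch is not optimal. Hence round $t$ chooses $H_t$. ∎

## C Proof for Theorem 2

**Part (a).** Write $h=h(\rho)\le1$. If $r=0$, the algorithm adds all of $B$ and is exact. Assume $r>0$.

After $p$ is processed, every pool point within $r$ of $p$ is within $\rho r$ of $S$. This is immediate if $p$ is added or if no $z$ exists. Otherwise some labelled $o$ has $\|o-p\|<hr$. A point $z'$ within $r$ of $p$ that remained uncovered after adding $z$ would contradict Lemma 2. Every pool point is within $r$ of $B$ or of the old labelled set, so the round is $\rho$-OPT.

Each query is also at distance at least $hr$ from all points labelled before it. In step 2 this holds by construction. In step 3 it holds because the radius cannot fall below $r$ within the round. In particular, the round makes exactly $b$ queries.

Now run the algorithm for $T$ rounds, and suppose $r_T>0$. Since $r_t\ge r_T$ for $t\le T$, the $Tb$ queries and a farthest remaining point are at distance at least $hr_T$ from each other and from $\mathbf s^0$. Lemma 1 gives

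$$r_T\le D_{Tb}/h.\tag{2}$$

This is also true if $r_T=0$. The value $r_T$ depends only on the first $T-1$ rounds, and solving round $T$ exactly attains it.

**Part (b).** Choose $\sigma\in(\rho,\sqrt3)$ with $\beta h(\sigma)<1$, and put

$$p=(0,0),\qquad o=(0,h(\sigma)),\qquad z^\pm=\Big(\pm\frac\sigma2,\ -\sqrt{1-\frac{\sigma^2}{4}}\Big).\tag{3}$$

The points $o,z^+,z^-$ form an equilateral triangle of side $\sigma$, and $\|z^\pm-p\|=1$. The pool consists of $b$ far-apart copies of these four points, with each $o$ labelled.

Choosing every $p$ shows that $r_1\le1$. A $\rho$-OPT first round therefore has radius below $\sigma$. It needs a query in every copy, so it has exactly one in each. A query at $z^+$ leaves $z^-$ at distance $\sigma$, and conversely, so the query is $p$.

After round 2, one of the $2b$ points $z^\pm$ is unlabelled, so $\delta_2\ge1$. The partition into the sets $\{o,p\},\{z^+\},\{z^-\}$ gives $D_{2b}\le h(\sigma)<1/\beta$. ∎

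## D Proof for Theorem 3

**Products of stars.** A *star* is a finite set in a Euclidean space. It has a *center* at the origin, an initially labelled *anchor*, some unit vectors called *leaves*, and possibly other points. We require $\langle x,l\rangle\le0$ for every leaf $l$ and every other point $x$ of the star.

Given two or three stars in mutually orthogonal spaces, form the grid points $(1.9\,l_1,1.9\,l_2,\dots)$, where $l_i$ ranges over the leaves of star $i$. The *product* of the stars consists of all points obtained from a grid point by replacing one component, say the $i$th, with a point of star $i$. The grid points themselves are not included.

Fixing $i$ and the other components gives a translated *copy* of star $i$. Each grid point also determines a *site*: the two or three points obtained by replacing one component $1.9\,l_i$ with $l_i$. The sites partition the leaves of all copies, and a site has one leaf of each type.

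*Claim.* Two points in different copies are at distance $0.9\sqrt2$ if they share a site, and at distance greater than 2 otherwise.

To prove this, note that $\|1.9\,l-x\|^2$ equals $0.81$ for $x=l$ and is at least $3.61$ for every other point $x$ of the star. Also, $\|1.9\,l-1.9\,l'\|^2\ge7.22$ for distinct leaves. Different copies of the same star differ in a grid component, which contributes at least $7.22$ to the squared distance. For copies of different stars, the two replaced components each contribute $0.81$ or at least $3.61$, and a third component contributes $0$ or at least $7.22$. The total is $1.62$ for points sharing a site and at least $4.42$ otherwise. This proves the claim.

**The stars.** Increasing $\rho$ only weakens the hypothesis, so assume $1.999\le\rho<2$. Choose $\sigma\in(\rho,2)$ and put $d_1=h(\sigma)\in(1.69,\sqrt3)$. Choose $d_2\in[1.4,\sqrt2)$ and $d_3\in(0,1)$ with

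$$1+d_2^2>d_1^2,\qquad 1+d_3^2>d_2^2.$$

For part (a), take $(d_1,d_2,d_3)=(1.7,\,1.4,\,0.99)$. This is allowed because $h(1.999)<1.6996$.

- **Star $A$** is the configuration (3) for this $\sigma$, with center $p$, anchor $o$ and leaves $z^\pm$. Using a third coordinate, add the unit vector $v=\big(0,\frac1{2d_1},\sqrt{1-\frac1{4d_1^2}}\big)$. Then $\|v-o\|=d_1$ and $\|v-z^\pm\|\ge\sqrt2$. Both leaves are called *targets*.
- **Star $B$** has three coplanar leaves $u_1,u_2,u_3$ at angles of $120^\circ$, and an anchor of norm $d_2$ orthogonal to them.
- **Star $B'$**, used only in part (a), has leaves $(su_j,-0.19)$ with $s=\sqrt{0.9639}$. Its anchor is $(-0.392\,u_1,1.344)$, of norm $1.4$. The squared distance between leaves is $2.8917>d_1^2$. The anchor has negative inner product with every leaf, and inner product below $-0.6$ with the first. That leaf is therefore farther than 2 from the anchor, and we call it a *target*.
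- **Star $C_n$** has $n$ orthonormal leaves, and an anchor of norm $d_3$ orthogonal to them.

In $B$ and $B'$, the only other point within $d_1$ of a leaf is the center. In $C_n$, the only other point within $d_2$ of a leaf is the center.

**The pools.** For part (b), the pool is $A\times B\times C_7$. For part (a), it consists of the following pieces, placed far apart: $A\times B\times C_{11}$, $B'\times C_{64}$, a lone star $C_{96}$, and 73 pairs of points at distance 1. One point of each pair is labelled. The lone star has no sites. The counts are as follows.

| | Part (a) | Part (b) |
|---|---|---|
| Centers | $61+67+1=129$ | $21+14+6=41$ |
| Targets | $66+64=130$ | $42$ |
| $k_1$: sites | $66+192=258$ | $42$ |
| $k_2$: $C$-leaves and points $v$ | $258+96+33=387$ | $42+21=63$ |
| $k_3$: unlabelled points other than $C$-centers | $286+448+96+73=903$ | $182$ |

In both parts, the first batch size equals the number of centers, and $k_1,k_2,k_3$ are the cumulative budgets named in the theorem. Querying all centers shows that $r_1\le1$.

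**Bounding the benchmarks.** We have $D_{k_i}\le d_i$ for $i=1,2,3$, by the following partitions.

- For $i=1$, use the sites, the triples $\{o,p,v\}$, the whole lone star, the remaining anchor–center pairs, and the extra pairs. Only the sites lack a labelled point.
- For $i=2$, refine this partition by separating $o$ from $\{p,v\}$ and making each leaf of the lone star a singleton.
- For $i=3$, pair each $C$-center with its anchor and make all other points singletons.

**The forcing argument.** Suppose a run has radius at most $d_i$ at budget $k_i$ for each $i$. We work backwards.

1. Each of the $k_3$ points counted in the table is at distance at least $1>d_3$ from all other points, so it must be queried. Hence no $C$-center is queried within budget $k_3$.

2. Each $C$-leaf and each $v$ needs a label within $d_2$. Apart from $C$-centers, the only candidates are the leaf's site, the leaf itself in the lone star, or $\{p,v\}$. These are $k_2$ disjoint sets with no initial labels, so they absorb the whole budget $k_2$. Hence no center of $B$ or $B'$ is queried within budget $k_2$.

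3. Each leaf of $B$ or $B'$ needs a label within $d_1$. Its center is excluded, so the label lies in its site. There are $k_1$ sites, so every query within budget $k_1$ lies in a site. This includes the whole first batch.

4. No initial label is within $\rho$ of a target. By the claim, a point of a site can be within $\rho$ of a target only if they share a site or a copy. The two leaves of $A$ are $\sigma>\rho$ apart, a copy of $B'$ has one target, and the other copies have none. Each site contains exactly one leaf of $A$ or $B'$. It follows that a point of a site is within $\rho$ of at most one target.

There are more targets than queries in the first batch. Hence $\delta_1>\rho\ge\rho r_1$, and the first round is not $\rho$-OPT. ∎

## E Proof for Theorem 4

Throughout, $\varepsilon$ is sufficiently small and $\rho=1+\varepsilon$.

**Upper bound.** Let $\theta=\varepsilon/\ln(1/\varepsilon)$ and $\rho_0=1+\theta$. In round $u$, use greedy if $\delta_{u-1}\le\rho r_u$, and k-Center-Spread$(\rho_0)$ otherwise. Both cases are $\rho$-OPT. In the second case,

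$$\delta_u\le\rho_0r_u<(\rho_0/\rho)\,\delta_{u-1}.\tag{4}$$

Fix $t$, write $D=D_{tb}$, and suppose $\delta_T>D$. Then each of the first $T$ rounds makes exactly $b$ queries. Call such a round *lost* if one of its queries is within $D$ of a point labelled before that query.

A greedy round is not lost, since its queries are at distance at least $\delta_T$ from earlier labels. By Appendix C, the queries of a Spread round $u$ are at distance at least $h(\rho_0)r_u\ge\theta r_u$ from earlier labels. A lost round therefore has $\theta r_u\le D$, which gives $D<\delta_u\le\rho_0D/\theta$. By (4), the number $q$ of lost rounds is at most

$$L=1+\frac{\ln(\rho_0/\theta)}{\ln(\rho/\rho_0)}=\frac{\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))}{\varepsilon}.$$

The queries of the other rounds and a farthest remaining point form $(T-q)b+1$ points at distance greater than $D$ from each other and from $\mathbf s^0$. Lemma 1 forces $T-q<t$. Hence $\delta_{t+\lceil L\rceil}\le D_{tb}$.

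**Lower bound: the pool.** Let $F=\lceil\ln(1/\varepsilon)\rceil$ and $M=F(F+1)/2$. For small $\varepsilon$, we have $F\ge16$ and $e^{\varepsilon M}\le\sqrt2$. Let $N$ be the largest multiple of $M$ with $Fe^{\varepsilon N}\le1/(\varepsilon F^3)$, and set

$$\ell_t=Fe^{\varepsilon(N-t)},\qquad 1\le t\le N+1.$$

Split the rounds $1,\dots,N$ into blocks of $M$ consecutive rounds. Within a block, assign distinct sets $U_t\subseteq[F]$ to the rounds: first all pairs, then all singletons. Let $\nu(i,t)$ be the first round $u>t$ of the block with $i\in U_u$. It is defined whenever $t$ precedes the singleton round of $i$.

For the block starting at round $t_0+1$, put $R=\ell_{t_0+1}$. We build a gadget in $\mathbb R^{F+1}$, with orthonormal basis $e_0,\dots,e_F$. It contains the origin, which is labelled, and the points $z_i=a_ie_i$ with $a_i=\ell_{\nu(i,t_0)}$. For each pair round $t$, it also contains a helper $p_t$ of norm $\frac12$ satisfying

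$$\|p_t-z_i\|=c_i:=\begin{cases}\ell_{\nu(i,t)}&\text{if }i\in U_t,\\ R&\text{otherwise.}\end{cases}$$

To see that $p_t$ exists, give it coordinates $x_i=(\frac14+a_i^2-c_i^2)/(2a_i)$ for $i\in[F]$. Both $a_i$ and $c_i$ lie in $[Re^{-\varepsilon M},R]$. Also $a_i\ge F$ and $R\le1/(\varepsilon F^3)$. Therefore

$$|x_i|\le\frac1{8F}+\sqrt2\,\varepsilon MR\le\frac2F.$$

Thus $\sum_ix_i^2\le\frac14$, and we can choose the $e_0$ coordinate to make the norm $\frac12$. The required distances follow by expanding the square. Note also that $\|z_i-z_j\|\ge\sqrt2Re^{-\varepsilon M}\ge R$ for $i\ne j$.

The pool consists of $b$ translates of each block's gadget, with all translates more than $\ell_1$ apart.

**Lower bound: the forced run.** We claim that a run that is $\rho$-OPT in every round has no choice in rounds $1,\dots,N$. In each copy of the current gadget, it queries $p_t$ if $U_t$ is a pair, and $z_i$ if $U_t=\{i\}$.

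Suppose this holds before round $t$. The gadgets of earlier blocks are then fully labelled. By the prescribed distances, each unlabelled $z_i$ of the current block is at distance exactly $\ell_{\nu(i,t-1)}$ from the labelled set. For $i\in U_t$, this distance is $\ell_t$.

The designated batch leaves each unlabelled $z_i$ of the current block at distance $\ell_{\nu(i,t)}\le\ell_{t+1}$. All helpers, and all points of later blocks, are within $\ell_{t+1}$ of their own origins. So $r_t\le\ell_{t+1}$, and a $\rho$-OPT batch must achieve

$$\delta_t\le(1+\varepsilon)\ell_{t+1}<\ell_t.$$

Each of the $b$ current copies therefore receives exactly one query. It must be at distance less than $\ell_t\le R$ from every $z_i$ with $i\in U_t$. If $U_t$ is a pair, only $p_t$ qualifies, since every other helper and every $z_j$ is at distance at least $R$ from one member of the pair. If $U_t=\{i\}$, all helpers in the copy are already labelled, and only $z_i$ qualifies. This proves the claim, and it gives $\delta_{N-1}\ge\ell_N=F>1$.

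Finally, group each origin with its helpers and leave the points $z_i$ as singletons. This partition shows that $D_{kb}\le1$ for $k=NF/M=2N/(F+1)$. Hence $W(\rho)\ge N-k$. Since

$$N=\frac{\ln(1/\varepsilon)-4\ln F}{\varepsilon}-O(F^2)\qquad\text{and}\qquad k=O(1/\varepsilon),$$

the lower bound follows. ∎
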